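# Lower Bounds and Sharp Exponents for Error Bounds of Inconsistent Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $m$ possibly inconsistent linear inequalities in $n$ variables, we study bounds on the distance to the set of points that minimize the $p$-norm of the violations. We allow any residual that vanishes on this set and is 1-Lipschitz in the right-hand side. We compare the best condition constant valid for all right-hand sides with Hoffman's constant $\sigma$, for matrices of norm at most one. For $p=2$ and $p=\infty$ the two agree up to a dimensional factor. For $1\le p<2$ the best constant can be arbitrarily large while $\sigma$ stays bounded, even for five inequalities in two variables. For every $2<p<\infty$ and fixed $n$ and $m\ge 2n$, its worst-case order is exactly $\sigma^{\lceil n/2\rceil}$. For these $p$ it can also grow exponentially with $n$ while $\sigma$ stays bounded.

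**Keywords** error bounds; inconsistent linear inequalities; Hoffman constant; weighted least squares

Hoffman's theorem [6] bounds the distance to the solution set of a consistent system $Ax\le b$ by the size of the violations:

$$\operatorname{dist}(x,\{z\mid Az\le b\})\le\sigma(A)\,\|(Ax-b)_+\|. \tag{1}$$

Here $A$ is a nonzero $m\times n$ matrix with rows $a_j^T$, and $(\cdot)_+$ is the componentwise positive part. Distances and unsubscripted norms are Euclidean, and $\|A\|$ is the operator norm. Call a vector $v\ge0$ *basic* if the rows indexed by its support are linearly independent. The least constant for which (1) holds for all $x$ and all consistent $b$ is

$$\sigma(A)=\max\{\|v\|\mid v\text{ basic},\ \|A^Tv\|=1\}; \tag{2}$$

see [9, Proposition 4], applied on the row space of $A$.

Mangasarian [8] extended (1) to inconsistent systems. He replaced the solution set by the case $p=1$ of the nonempty set

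$$X^p(b):=\arg\min_x\|(Ax-b)_+\|_p,\qquad 1\le p\le\infty,$$

and he replaced $\sigma(A)$ by a new constant $\tau(A)$. The residual $\|(Ax-b)_+\|$ of an inconsistent system is bounded away from zero, so this bound does not tend to zero as $x$ approaches $X^1(b)$. At the end of his paper he gave a sharper inequality that does, with distance measured in the $\infty$-norm:

$$\operatorname{dist}_\infty(x,X^1(b))\le\tau(A)\Big(\|(Ax-b)_+\|_1-\min_z\|(Az-b)_+\|_1\Big). \tag{3}$$

We ask how far (3) can be improved. Can a better residual, or another value of $p$, bring the constant back down to Hoffman's?

To treat all residuals at once, call a function $\rho(x,b)\ge0$ a *regular residual* for $X^p$ if

$$\rho(x,b)=0\ \text{ for }x\in X^p(b),\qquad |\rho(x,b)-\rho(x,b')|\le\|b-b'\|\ \text{ for all }x,b,b'.$$

It may depend on $A$ in any way. The residual in (3), divided by $2\sqrt m$, is regular. Define

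$$L_p(A):=\sup\left\{\frac{\operatorname{dist}(x,X^p(b))}{\|b-b'\|}\;\middle|\;x\in X^p(b'),\ b\ne b'\right\}. \tag{4}$$

If $\operatorname{dist}(x,X^p(b))\le L\rho(x,b)$ for all $x,b$ and some regular $\rho$, then $L\ge L_p(A)$, because $\rho(x,b)\le\|b-b'\|$ for $x\in X^p(b')$. Conversely, the backward error $\inf\{\|b-b'\|\mid x\in X^p(b')\}$ is a regular residual that achieves $L=L_p(A)$. Thus $L_p(A)$, the Lipschitz constant of the map $b\mapsto X^p(b)$, is the best condition constant that any regular residual can give.

For fixed $n\ge2$ and $m\ge\max\{5,2n\}$, and for large $\kappa$, our results are as follows.

| Norm of the violations | $\sup\{L_p(A) : \lVert A\rVert\le1,\ \sigma(A)\le\kappa\}$ | Proved in |
|---|---|---|
| $1\le p<2$ | $\infty$ | Theorem 1 |
| $p=2$ | $\kappa$ | Proposition 1 |
| $2<p<\infty$ | $\Theta(\kappa^{\lceil n/2\rceil})$, uniformly in $p$ | Theorems 2 and 3 |
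| $p=\infty$ | $\Theta(\kappa)$ | Proposition 1 |

The examples below are brought to this form by scaling and by adding zero rows and columns. The third line is our principal result.

The closest earlier work concerns best $\ell_p$-approximation. Holmes and Kripke [7] studied Lipschitz continuity of the $\ell_p$-projection onto a subspace. Berens, Finzel, Li and Xu [1] proved Lipschitz continuity uniformly in $1<p<\infty$, and Finzel and Li [3] extended this to polyhedra. Together with (1), their result shows that $\sup_{1<p<\infty}L_p(A)$ is finite for each fixed $A$.

The derivative of a least-violation solution solves a weighted least squares problem. The standard bound for such problems is the constant $\chi(A)$ of Dikin, Stewart and Todd [2, 10, 11], which covers all positive weights. Peña, Vera and Zuluaga [9] showed that $\chi(A)$ is the largest Hoffman constant obtainable by changing the signs of rows. It can be arbitrarily larger than $\sigma(A)$ [5, 9]. Our upper bound avoids $\chi(A)$ by using the fact that the weights are powers of a nonnegative vector in the null space of $A^T$. We know of no earlier upper bound on $L_p(A)$ in terms of $\sigma(A)$, $\|A\|$ and the dimensions for $2<p<\infty$, and of no earlier superlinear lower bound in this range.

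We start with some elementary facts. The consistent right-hand sides form the polyhedral cone $\mathcal C=AR^n+R^m_+$, and $\min_x\|(Ax-b)_+\|_p$ is the $p$-norm distance from $b$ to $\mathcal C$. For $1<p<\infty$ the nearest point $c(b)\in\mathcal C$ is unique, and hence continuous in $b$. Moreover,

$$X^p(b)=\{x\mid Ax\le c(b)\},\qquad (Ax-b)_+=c(b)-b\ \text{ for }x\in X^p(b). \tag{5}$$

For $p=2$ this description goes back to Han [4].

**Proposition 1** ***(Where Hoffman's constant suffices)*** *For $1\le p\le\infty$ and all $x,b$,*

$$\operatorname{dist}(x,X^p(b))\le\sigma(A)\|(Ax-b)_+\|.$$

*Also $L_p(A)\ge\sigma(A)$, $L_2(A)=\sigma(A)$ and $L_\infty(A)\le(1+\sqrt m)\sigma(A)$.*

**Proof** For $\bar x\in X^p(b)$, the nonempty set $\{z\mid Az\le b+(A\bar x-b)_+\}$ lies in $X^p(b)$. Applying (1) to it gives the first claim.

Every $x$ lies in $X^p(b+(Ax-b)_+)$. So (1) holds with $L_p(A)$ in place of $\sigma(A)$, which gives $L_p(A)\ge\sigma(A)$.

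For $p=2$ the map $c$ is nonexpansive, and (1) and (5) give $L_2(A)\le\sigma(A)$. Finally, $X^\infty(b)=\{x\mid Ax\le b+\delta(b)e\}$, where $e$ is the vector of ones and the least violation $\delta(b)$ is 1-Lipschitz. Apply (1) again. $\square$

Thus no new constant is needed for the residual $\|(Ax-b)_+\|$. The difficulty comes from requiring the residual to vanish.

Our lower bounds use the following observation. Let $1<p<\infty$, take powers of vectors componentwise, and put

$$\theta:=\frac{p-2}{p-1}.$$

Suppose that $A$ has rank $n$ and that $A^Ty=0$ for some $y>0$. For $b=-y^{1/(p-1)}$, the point $x=0$ satisfies the optimality condition $A^T(Ax-b)_+^{p-1}=0$ and strictly violates every inequality. By (5) and the implicit function theorem, $X^p(b+th)$ is a single point $td+o(t)$ as $t\to0$. Here

$$A^T\operatorname{diag}(y^\theta)(Ad-h)=0,\qquad\text{and therefore}\qquad L_p(A)\ge\|d\|/\|h\|. \tag{6}$$

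The first example uses two nearly parallel rows, a familiar source of the gap between $\chi$ and $\sigma$.

**Theorem 1** ***(No bound by Hoffman's constant for $p<2$)*** *Let $0<\varepsilon\le\pi/12$. Let the rows of the $5\times2$ matrix $A$ be the unit vectors at angles $0,\ 2\pi/3,\ -2\pi/3,\ \varepsilon,\ -\varepsilon$. Then $\sigma(A)\le2$, while*

$$L_p(A)\ge\frac1{\sqrt2\,\sin\varepsilon}\qquad\text{for }1\le p<2.$$

**Proof** Any two rows make an angle of at most $3\pi/4$. Hence every basic $v$ satisfies $\|A^Tv\|^2\ge(1-1/\sqrt2)\|v\|^2$, and so $\sigma(A)\le2$. Let $h=(0,0,0,1,-1)$.

For $1<p<2$ use (6) with $y=(1-2\delta\cos\varepsilon,1,1,\delta,\delta)$. Since $\theta<0$, we have $\delta^{-\theta}y^\theta\to(0,0,0,1,1)$ as $\delta\downarrow0$. Thus $d$ tends to the solution $(0,1/\sin\varepsilon)$ of $a_4^Td=1$, $a_5^Td=-1$.

For $p=1$ let $b(t)=(1,-1,-1,t,-t)$ and $x(t)=(0,t/\sin\varepsilon)$. For small $|t|$, the subdifferential of $\|(Ax-b(t))_+\|_1$ at $x(t)$ is

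$$a_2+a_3+[0,1]a_4+[0,1]a_5.$$

Its interior contains zero, because $a_2+a_3=-(a_4+a_5)/(2\cos\varepsilon)$. Hence $X^1(b(t))=\{x(t)\}$, and (4) gives the bound. $\square$

In particular, no regular residual can replace the one in (3) with a constant bounded in terms of $\sigma(A)$, $\|A\|$, $m$ and $n$.

For $p>2$ the largest weights in (6) belong to the largest violations, and this example no longer works. We use instead a chain that amplifies a perturbation at every second variable. The weights are separated into layers, as in the layered least squares of Vavasis and Ye [12]. Let $e_1,\dots,e_n$ be the coordinate vectors, and let $e_0=0$.

**Theorem 2** ***(Lower bound for $2<p<\infty$)*** *Let $n\ge1$ and $s\ge1$. Put $\varepsilon_i=1/s$ for odd $i$ and $\varepsilon_i=1$ for even $i$. Let $A$ have the $2n$ rows*

$$a_i^+=e_{i-1}+\varepsilon_ie_i,\qquad a_i^-=-\varepsilon_ie_i,\qquad i=1,\dots,n.$$

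*Then $\|A\|\le3$ and $\sigma(A)\le5s$, while*

$$L_p(A)\ge2^{-n}s^{\lceil n/2\rceil}\qquad\text{for }2<p<\infty.$$

*In particular, $s=16$ gives $\sigma(A)\le80$ and $L_p(A)\ge2^n$ in every dimension.*

**Proof** The two blocks of rows have norms at most 2 and 1, so $\|A\|\le3$.

Let $v$ be basic and let $g=A^Tv$. With $v_{n+1}^+=0$,

$$g_i=\varepsilon_i(v_i^+-v_i^-)+v_{i+1}^+. \tag{7}$$

Suppose $v_i^+>0$. Linear independence forces either $v_i^-=0$, or $i\ge2$ and $v_{i-1}^-=0$. By (7), the first case gives $\varepsilon_iv_i^+\le g_i$ and the second gives $v_i^+\le g_{i-1}$. Thus

$$\varepsilon_iv_i^+\le G_i:=\max\{|g_{i-1}|,|g_i|\},\qquad g_0:=0.$$

Since $\varepsilon_i\varepsilon_{i+1}=1/s$, equation (7) also gives $v_i^-\le s(G_i+G_{i+1}+|g_i|)$, with $G_{n+1}:=0$. From $\|G\|\le\sqrt2\|g\|$ we obtain $\|v^+\|\le\sqrt2\,s\|g\|$ and $\|v^-\|\le4s\|g\|$. Hence $\sigma(A)\le5s$.

For $\delta>0$ define

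$$y_i^+=\delta^i,\qquad y_i^-=\delta^i+\delta^{i+1}/\varepsilon_i\quad(i<n),\qquad y_n^-=\delta^n.$$

Then $A^Ty=0$. Let $h$ be the coordinate vector belonging to the row $a_1^+$. Divide the $i$th equation of (6) by $\varepsilon_i\delta^{i\theta}$ and let $\delta\downarrow0$. Since $\theta>0$, the equations converge to the nonsingular triangular system

$$d_{i-1}+2\varepsilon_id_i=0\quad(i=1,\dots,n),\qquad d_0:=-1.$$

Therefore $|d_n|\to\prod_i(2\varepsilon_i)^{-1}=2^{-n}s^{\lceil n/2\rceil}$. $\square$

**Remark** ***(Unit rows)*** For fixed even $n$ and fixed $2<p<\infty$, the same exponent occurs with rows of length one. Take

$$a_i^+=e_{i-1}+e_i,\quad a_i^-=-e_i\quad(i\text{ odd}),\qquad a_i^+=e_{i-1}+\tfrac1se_i,\quad a_i^-=e_{i-1}-\tfrac2se_i\quad(i\text{ even}).$$

Let $v$ be basic with $\|A^Tv\|_\infty\le1$. If $i$ is odd and $v_i^+>0$, then one of $v_i^-,v_{i-1}^-,v_{i-2}^-$ vanishes (the first, when $i=1$). In each case the equations for $A^Tv$ give $v_i^+\le3$. If $i$ is even, one of $v_{i-1}^-,v_i^+,v_i^-$ vanishes, which gives $v_i^\pm\le4s$. It follows that $v_i^-\le12s$ for odd $i$. The row lengths lie in $[1,\sqrt5]$, so $\sigma=O(s)$ also after normalizing the rows.

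Write the normalized rows as $\beta_i^\pm e_{i-1}+\alpha_i^\pm e_i$. Put $y_i^+=\delta^i/\alpha_i^+$ and solve $A^Ty=0$ for $y_n^-,\dots,y_1^-$. This gives $y_i^-=\delta^i(1+O(\delta))/|\alpha_i^-|$. With $h$ as before, the limit $\delta\downarrow0$ has $d_1=1/2$, and $-d_i/d_{i-1}$ is the mean of the two numbers $\beta_i^\pm/\alpha_i^\pm$ with weights $|\alpha_i^\pm|^{2-\theta}$. For odd $i\ge3$ this mean is at least $1/3$. For even $i$ its absolute value is asymptotic to $s(2^{1-\theta}-1)/(1+2^{2-\theta})$ as $s\to\infty$. Hence $L_p=\Omega(s^{n/2})$.

We now show that the exponent $\lceil n/2\rceil$ cannot be exceeded. The main task is to bound the solution of (6). We do so by induction on the dimension, losing one factor of Hoffman's constant for every two dimensions.

The induction changes the matrix, so we fix a class of systems. In the next three lemmas, $0<\theta\le1$ and $\kappa\ge1$. The matrix $A$ has at most $m$ rows in $R^n$, and

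$$\|a_j\|\lesssim1,\qquad\|h\|\le1,\qquad\|v\|\le\kappa\|A^Tv\|\ \text{ for all basic }v. \tag{8}$$

The symbol $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ denotes $\lesssim$ in both directions. Both apply to vectors componentwise. A constant in a conclusion depends only on $m$, $n$ and the constants in the hypotheses. It never depends on $\kappa$ or $\theta$.

Rows *positively span* a subspace if that subspace is the set of their nonnegative combinations. We often use the fact that a nonnegative combination of some rows is also a basic combination of those rows.

For a vector $w\ge0$ of weights, define

$$V(w)=\operatorname{span}\{a_j\mid w_j>0\},\qquad |x|_w^2=\sum_jw_j(a_j^Tx)^2,\qquad F_w(z,x)=\sum_jw_j(a_j^Tz-h_j)\,a_j^Tx.$$

Let $d(w)$ be the weighted least squares solution, that is, the unique $d\in V(w)$ with $F_w(d,\cdot)=0$. For any $z$, the number $|z-d(w)|_w$ is the least $M\ge0$ such that $|F_w(z,x)|\le M|x|_w$ for all $x$. Consequently, for $0\le w'\le w$,

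$$|z-d(w)|_w\lesssim|z-d(w')|_{w'}+\|w-w'\|_\infty^{1/2}(1+\|z\|). \tag{9}$$

We write $w_H$ for $w$ with its components outside an index set $H$ set to zero.

Let $K=\{k\ge0\mid A^Tk=0\}$. For $k\in K$, the rows in the support of $k$ positively span $V(k)$. If $V(k)\ne\{0\}$, define

$$\begin{aligned}\lambda(k)&=\min\{\|k-k'\|\mid k'\in K,\ k'\le k,\ V(k')\ne V(k)\},\\ \mu(k)&=\max\{t>0\mid\text{the rows with }k_j\ge t\text{ positively span }V(k)\},\\ S(k)&=\{j\mid k_j\ge\mu(k)\}.\end{aligned}$$

The minimum is over a nonempty compact set that excludes $k$, so it is attained and positive. If $V(k)=\{0\}$, put $\lambda(k)=\infty$ and $S(k)=\emptyset$.

**Lemma 1** ***(Nonnegative dependencies)*** *Let $k\in K$ and $V(k)\ne\{0\}$.*

*(i) Every unit vector $g\in V(k)$ equals $A^Tv$ for some $v$ with $\|v\|\le\kappa$ and $0\le v\le2\kappa k/\lambda(k)$.*

*(ii) There is $k'\in K$ with $k'\le k$, supported in $\{j\mid k_j>\mu(k)\}$, such that $\|k-k'\|\lesssim\kappa\mu(k)$. Moreover, $\lambda(k)\lesssim\kappa\mu(k)$.*

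**Proof** (i) Start with $k^0=k$. As long as $V(k^i)=V(k)$, choose basic vectors $v^{i,+}$ and $v^{i,-}$, supported in the support of $k^i$, with $A^Tv^{i,\pm}=\pm g$. Put

$$k^{i+1}=k^i-t_i(v^{i,+}+v^{i,-}),$$

where $t_i>0$ is the largest number that keeps $k^{i+1}\ge0$. Then $k^{i+1}\in K$ and the support shrinks, so the process stops. Since $\|v^{i,\pm}\|\le\kappa$, the definition of $\lambda$ gives $\lambda(k)\le2\kappa\sum t_i$. Also $\sum t_iv^{i,+}\le k$. Thus $v=\sum t_iv^{i,+}/\sum t_i$ has the required properties.

(ii) Let $H=\{j\mid k_j>\mu(k)\}$. Then $\|A^Tk_H\|=\|A^T(k-k_H)\|\lesssim\mu(k)$. Consider the polyhedron of vectors $v\ge0$ supported in $H$ with $A^Tv=A^Tk_H$. Its vertices are basic and its recession cone lies in $K$. Hence $k_H=k'+v$, where $k'\in K$ and $v$ is a convex combination of vertices. By (8), $\|v\|\lesssim\kappa\mu(k)$, which proves the first assertion.

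The rows in $H$ do not positively span $V(k)$. So $V(k')\ne V(k)$, and the second assertion follows. $\square$

Call $w$ *balanced* if $w\asymp k^\theta$ for some $k\in K$. The weights in (6) are balanced, but the induction needs a larger class. Call $w$ *admissible* if $V(w)=\{0\}$, or if there is a balanced $w'\le w$ with $V(w')\ne V(w)$ and

$$\|w-w'\|_\infty^{1/2}\,\|x\|\lesssim\kappa|x|_w\qquad\text{for all }x\in V(w). \tag{10}$$

Suppose $w\asymp y^\theta$ and $y\ge k\in K$. Define $w[k]_j=w_j(k_j/y_j)^\theta$, with value zero when $y_j=0$. Then $w[k]$ is balanced and $V(w[k])=V(k)$. Subadditivity of $t^\theta$ gives

$$0\le w[k]\le w,\qquad\|w-w[k]\|_\infty\lesssim\|y-k\|^\theta. \tag{11}$$

**Lemma 2** ***(A test for admissibility)*** *Suppose $w\asymp y^\theta$, $y\ge k\in K$, $V(y)=V(k)$ and $\|y-k\|\lesssim\lambda(k)$. Then $w$ is admissible. In particular, balanced weights are admissible.*

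**Proof** We may assume $V(k)\ne\{0\}$. Let $k'$ attain $\lambda=\lambda(k)$, and put $w'=w[k']$. By (11), $\|w-w'\|_\infty\lesssim\lambda^\theta$. Write a unit vector $x\in V(k)$ as $A^Tv$, using Lemma 1(i). Then

$$v_j\le2\kappa\min\{1,k_j/\lambda\}\le2\kappa(k_j/\lambda)^{\theta/2}\lesssim\kappa\lambda^{-\theta/2}w_j^{1/2}.$$

Hence $1=v^TAx\lesssim\kappa\lambda^{-\theta/2}|x|_w$, which gives (10). $\square$

Put $D_\ell=\kappa^{\lceil\ell/2\rceil}$, so that $D_{\ell+2}=\kappa D_\ell$. Part (a) of the next lemma is the bound we want. Part (b) says that, on a positively spanning set of rows, the solution obeys the bound for one dimension less.

**Lemma 3** ***(Weighted least squares)*** *Let $\ell=\dim V(w)$.*

*(a) If $w$ is admissible, then $\|d(w)\|\lesssim D_\ell$.*

*(b) If $\ell\ge1$ and $w\asymp y^\theta$ with $y\in K$, then there is $z\in V(w)$ with*

$$\|z\|\lesssim D_{\ell-1},\qquad|z-d(w)|_w\lesssim\mu(y)^{\theta/2}D_{\ell-1}. \tag{12}$$

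*In particular, $|a_j^Td(w)|\lesssim D_{\ell-1}$ for $j\in S(y)$.*

**Proof** The last assertion follows from (12), since $w_j\gtrsim\mu(y)^\theta$ on $S(y)$. We prove (a) and (12) together, for all systems satisfying (8), by induction on $\ell$. For $\ell=0$ we have $d(w)=0$. Let $\ell\ge1$, and write $V=V(w)$ and $d=d(w)$.

*Part (a).* Take $w'$ as in (10), and put $\omega=\|w-w'\|_\infty>0$ and $V'=V(w')$.

Suppose first that $\ell=1$ or $\dim V'\le\ell-2$. By induction and Lemma 2, $z=d(w')$ satisfies $1+\|z\|\lesssim D_\ell/\kappa$. Inequalities (9) and (10) then give $\|z-d\|\lesssim D_\ell$, as required.

Now let $\dim V'=\ell-1\ge1$. Write $w'\asymp k^\theta$ with $k\in K$, and put $\mu=\mu(k)$. Apply part (b) to $w'$ and use (9). We obtain $z\in V'$ with

$$\|z\|\lesssim D_{\ell-2},\qquad|z-d|_w\lesssim(\mu^{\theta/2}+\omega^{1/2})D_{\ell-2}.$$

If $\mu^\theta\le\omega$, then (10) finishes the proof. Otherwise, since $w_j\gtrsim\mu^\theta$ on $S(k)$,

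$$|a_j^Td|\lesssim D_{\ell-2}\qquad(j\in S(k)). \tag{13}$$

Each unit vector in $V'$ is a basic combination of these rows. So the projection of $d$ on $V'$ has norm $\lesssim\kappa D_{\ell-2}$.

It remains to bound $\nu^Td$, where $\nu\in V$ is a unit normal to $V'$ with $\nu^Td\ge0$. Put $\alpha_j=a_j^T\nu$. Because $F_w(d,\nu)=0$, some $j$ with $w_j>0$ and $\alpha_j\ne0$ satisfies $(a_j^Td-h_j)/\alpha_j\le0$. Write

$$\operatorname{sign}(\alpha_j)\,\nu=a_j/|\alpha_j|+A^Tv$$

with $v$ basic and supported in $S(k)$. Since $a_j\notin V'$, the whole combination on the right is basic. Therefore $1/|\alpha_j|\le\kappa$ and $\|v\|\le\kappa$. By (13),

$$\nu^Td\le h_j/\alpha_j+|v^TAd|\lesssim\kappa D_{\ell-2}=D_\ell.$$

*Part (b).* Put $\mu=\mu(y)$ and $H=\{j\mid y_j>\mu\}$. We first build a system of lower dimension from the rows in $H$.

These rows do not positively span $V$. So some nonzero $u\in V$ satisfies $a_j^Tu\ge0$ for all $j\in H$. Choose $i$ to maximize $-y_ia_i^Tu$. The numbers $y_ja_j^Tu$ sum to zero and are not all zero. Hence $a_i^Tu<0$ and $0<y_i\le\mu$, and

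$$0\le\gamma_j:=\frac{a_j^Tu}{|a_i^Tu|}\le\frac{m\,y_i}{y_j}\le m\qquad(j\in H). \tag{14}$$

Let $B$ be the matrix with rows

$$r_j=a_j+\gamma_ja_i\qquad(j\in H).$$

These rows lie in $U=V\cap u^\perp$, which has dimension $\ell-1$. If some of the $r_j$ are linearly independent, then so are the corresponding $a_j$ together with $a_i$, because $a_i\notin U$. Thus a basic vector $v$ for $B$ becomes a basic vector for $A$, with the same image, when we append the $i$th component $\sum\gamma_jv_j\ge0$. It follows that $B$ satisfies (8) with the same $\kappa$.

Let $\hat z\in U$ be the least squares solution for $B$, with weights $w_j$ and data $h_j$ for $j\in H$. (If $H$ is empty, $\hat z=0$.) Subtracting its normal equations from $F_w(\hat z,x)$ gives

$$F_w(\hat z,x)=\sum_{j\notin H}w_j(a_j^T\hat z-h_j)a_j^Tx-\sum_{j\in H}w_j\gamma_j\Big[(a_i^T\hat z)\,a_j^Tx+(r_j^T\hat z-h_j)\,a_i^Tx\Big].$$

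In the first sum, $w_j\lesssim\mu^\theta$. In the second, (14) and $\theta\le1$ give

$$w_j\gamma_j\lesssim y_i^\theta(y_i/y_j)^{1-\theta}\le y_i^\theta,$$

while $|a_j^Tx|$ and $|a_i^Tx|$ are both $\lesssim y_i^{-\theta/2}|x|_w$. Since $y_i\le\mu$, we conclude that

$$|\hat z-d|_w\lesssim\mu^{\theta/2}(1+\|\hat z\|). \tag{15}$$

If $w_H$ is admissible for $B$, induction gives $\|\hat z\|\lesssim D_{\ell-1}$, and (15) proves (12). We show that either $w_H$ is admissible for $B$, or another choice of $z$ works.

By Lemma 1(ii), there is $k\in K$ supported in $H$, with $k\le y$ and $\|y-k\|\lesssim\kappa\mu$. As long as $\lambda(k)\le\kappa\mu$, replace $k$ by a vector attaining $\lambda(k)$. Each replacement lowers $\dim V(k)$. After at most $\ell$ replacements,

$$\|y-k\|\lesssim\kappa\mu,\qquad\lambda(k)>\kappa\mu. \tag{16}$$

Since $A^Tk=0$ and $a_j^Tu\ge0$ on $H$, we have $\gamma_j=0$, and so $r_j=a_j$, on the support of $k$. Thus $B^Tk=0$, and $V(k)$, $\lambda(k)$ and $S(k)$ are the same for $B$ as for $A$. The row space of $B$ lies between $V(k)$ and $U$, so the following three cases cover all possibilities.

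*Case 1: the row space of $B$ is $V(k)$.* Lemma 2 and (16) show that $w_H$ is admissible for $B$.

*Case 2: $\dim V(k)\le\ell-3$, or else $\dim V(k)=\ell-2$ and $\lambda(k)\le\kappa^2\mu$.* After at most one more replacement we have $k'\in K$ with $k'\le y$, $\dim V(k')\le\ell-3$ and $\|y-k'\|\lesssim\kappa^2\mu$. Take $z=d(w[k'])$. By induction, $\|z\|\lesssim D_{\ell-3}$. By (9) and (11),

$$|z-d|_w\lesssim(\kappa^2\mu)^{\theta/2}D_{\ell-3}\le\mu^{\theta/2}D_{\ell-1}.$$

This proves (12) directly.

*Case 3: $\dim V(k)=\ell-2$, $\lambda(k)>\kappa^2\mu$, and the row space of $B$ is $U$.* Let $I=\{j\in H\mid r_j\in V(k)\}$, which contains the support of $k$. We verify that $w_H$ is admissible for $B$, with $w'=w_I$.

The vector $g=-B^Ty_I=-B^T(y_I-k)$ lies in $V(k)$, and $\|g\|\lesssim\kappa\mu$ by (16). If $g=0$, put $v=0$. Otherwise Lemma 1(i) gives $g=B^Tv$ with

$$0\le v\le2\kappa\|g\|k/\lambda(k)\lesssim k\le y_I.$$

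Thus $B^T(y_I+v)=0$ and $y_I+v\asymp y_I$. So $w_I$ is balanced for $B$, and its rows span $V(k)\ne U$.

To check (10), let $j\in H\setminus I$ have the largest weight. Since $k_j=0$, (16) gives $y_j\lesssim\kappa\mu$. If $V(k)\ne\{0\}$, Lemma 1(ii) gives $\kappa\mu<\lambda(k)/\kappa\lesssim\mu(k)$. Hence all rows indexed by $S(k)\cup\{j\}$ have weight $\gtrsim w_j$. For a unit vector $x\in U$, one of $x$ and $-x$ is a basic combination $B^T\tilde v$ of these rows, because $U=V(k)+\operatorname{span}\{r_j\}$. Therefore

$$1=|\tilde v^TBx|\lesssim\kappa\,w_j^{-1/2}\Big(\sum_{l\in H}w_l(r_l^Tx)^2\Big)^{1/2}.$$

This is (10) for $B$, and the induction is complete. $\square$

We can now prove the upper bound. It makes no assumption on rank, consistency or uniqueness of the minimizer.

**Theorem 3** ***(Matching upper bound for $2<p<\infty$)*** *There is a constant $C(m,n)$ such that, for every nonzero $m\times n$ matrix $A$ and every $2<p<\infty$,*

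$$\|A\|\,L_p(A)\le C(m,n)\big(\|A\|\,\sigma(A)\big)^{\lceil n/2\rceil}.$$

**Proof** Both sides are unchanged by scaling $A$. So let $\|A\|=1$ and $\kappa=\sigma(A)\ge1$. Fix $b'$, a point $x^0\in X^p(b')$ and a unit vector $h$. For $t\ge0$ put

$$b(t)=b'+th,\qquad\varphi(t)=\operatorname{dist}(x^0,X^p(b(t))).$$

By (1) and (5), $\varphi$ is continuous. We must show that $\varphi(T)\lesssim D_nT$ for all $T>0$.

Let $J(t)$ be the support of the violation vector $c(b(t))-b(t)$. It takes finitely many values, and a subset of the line has only countably many points that are isolated from the right. Hence, for every $t$ outside a countable set, there are $t_i>t$ with $t_i\to t$ and $J(t_i)=J(t)$. Fix such a $t$, and put

$$J=J(t),\qquad y=(c(b(t))-b(t))^{p-1},\qquad V=V(y),\qquad\ell=\dim V.$$

The optimality condition says that $y\in K$.

Whenever $J(t')=J$, (5) shows that all points of $X^p(b(t'))$ have the same projection $q(t')$ on $V$. This projection satisfies

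$$\sum_{j\in J}\big(a_j^Tq(t')-b_j(t')\big)^{p-1}a_j=0,$$

and every term in parentheses is positive. Continuity of $c$ gives $q(t_i)\to q(t)$. The implicit function theorem on $V$ then gives

$$q(t_i)-q(t)=(t_i-t)\,d+o(t_i-t),\qquad d=d(y^\theta).$$

We claim that

$$\liminf_{t'\downarrow t}\frac{\varphi(t')-\varphi(t)}{t'-t}\le C(m,n)D_n. \tag{17}$$

If $\ell=n$, the minimizers at $t$ and $t_i$ are the single points $q(t)$ and $q(t_i)$, and Lemma 3(a) gives (17).

Suppose $\ell<n$. The rows in $S(y)$ positively span $V$. Therefore, when $J(t')=J$, the set $X^p(b(t'))$ is the solution set of

$$a_j^Tx\le a_j^Tq(t')\quad(j\in S(y)),\qquad a_j^Tx\le b_j(t')\quad(j\notin J).$$

Indeed, the first group holds exactly when the projection of $x$ on $V$ equals $q(t')$. By (2), this system has Hoffman constant at most $\kappa$. Apply (1) to the system at $t_i$ and to the point of $X^p(b(t))$ nearest to $x^0$. The left side of (17) is then at most

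$$\kappa\Big(1+\sum_{j\in S(y)}|a_j^Td|\Big).$$

For $\ell=0$ this equals $\kappa\le D_n$. For $1\le\ell<n$, Lemma 3(b) bounds it by a constant times $\kappa D_{\ell-1}=D_{\ell+1}\le D_n$. This proves (17).

Finally, let $M>C(m,n)D_n$ and $\psi(t)=\varphi(t)-Mt$, so that $\psi(0)=0$. Suppose $\psi(T)>0$. For each $\eta\in(0,\psi(T))$, the last $t<T$ with $\psi(t)=\eta$ violates (17). This gives uncountably many exceptional points, a contradiction. Hence $\varphi(T)\le C(m,n)D_nT$. $\square$

We close with the scope of these results. Theorems 2 and 3 determine the exponent for every $n$ and every $2<p<\infty$. It does not depend on $p$, although it equals one at both $p=2$ and $p=\infty$. So these two are the only $p$-norms for which a regular residual achieves Hoffman's constant, up to a dimensional factor, for all matrices. The lower bounds concern the worst right-hand side, and the one in Theorem 2 has violations of very different sizes. A particular right-hand side may admit a much smaller constant. We have not optimized $C(m,n)$, and for matrices with unit rows we have shown the exponent to be sharp only for even $n$.
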